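# A Limit on the Number of Bins in Deep Distribution Regression with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep distribution regression partitions the response into $K$ bins and trains a softmax network to predict the bin. Forecasts trained with the joint binary cross entropy (JBCE) loss are reported to be insensitive to $K$, unlike those trained with the multinomial log-likelihood. We show that for the conditional density this comparison can be reversed.

We study near-global minimizers for wide ReLU networks with $L$ layers and weight decay. The bins are equal, the $N$ covariates are uniform in dimension $d$, and the target is smooth in the response, depends on the covariates, and is log-linear in fixed network features. Integrated squared error is averaged over the observed covariates. Up to logarithmic factors, a suitably penalized multinomial fit is consistent for $K\to\infty$ as large as $N$. The JBCE fit is inconsistent for every amount of weight decay when $N^\gamma\ll K\le N$, where $\gamma=\max\{(1+3/d)/(2L+1),\,3/d\}$. The limiting exponent $1/(2L+1)$ is sharp. For three hidden layers, $d=24$ and a logistic target, no tuning brings the JBCE error below $N^{-1/4}$, while the multinomial error reaches $N^{-2/5}$.

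## 1 Introduction

Many forecasting tasks require the whole conditional distribution of a response. A convenient way to obtain it is to divide the response range into bins and apply a classifier. Li et al. (2019) developed this approach for neural networks and introduced the JBCE loss, which adds the binary cross entropies at all cut-points. In their experiments, JBCE kept its accuracy as bins were added, while the multinomial log-likelihood needed tuning.

Those experiments score distribution functions and quantiles. The consistency theorem of Li et al. (2019) concerns the density. It allows any $K\to\infty$ with $K/N\to0$, under bias and variance conditions that they leave unverified for deep networks. If JBCE is insensitive to $K$, one might hope to verify these conditions for it, and even to remove the restriction on $K$. We ask how many bins a JBCE network with weight decay can actually use.

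Several lines of work are related. Rates for class probabilities are known for networks trained by likelihood [Bos and Schmidt-Hieber (2022), Yara and Terada (2024)]. Minimax rates are known for scores such as the continuous ranked probability score (CRPS) [Pic et al. (2023), Kunkel et al. (2026)], and a fitted distribution can be smoothed into a density [Chai et al. (2026)]. The choice of loss changes the features learned in regression by classification [Stewart et al. (2023)], and weight decay favors a small set of shared hidden units [Shenouda et al. (2024)]. We know of no earlier lower bound on the density error of a JBCE network.

Our results come from sparsity among the *output* units. Placing all the probability on $s$ evenly spread bins raises the JBCE loss by only about $s^{-2}$, and it saves the penalty on every other bin. A smaller penalty would weaken this incentive, but it would also let the network memorize the responses. We show that, when $K$ is large, no penalty avoids both problems. The main technical step is a complexity bound that improves as the softmax output becomes more diffuse.

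Section 2 defines the estimators. Section 3 gives the lower bound and the upper bounds for both losses. Section 4 applies them to a logistic model, and Section 5 discusses their scope. All proofs are in the appendix.

## 2 Distribution Estimation with Weight Decay

We observe $(X_n,Y_n)\in[0,1]^d\times[0,1]$ for $n=1,\dots,N$. The cut-points $c_j=j/K$ define bins $T_1,\dots,T_K$, where $2\le K\le N$. Bin probabilities $p_k(x)$ give the density estimator
$$\hat f(y|x)=K\sum_{k=1}^Kp_k(x)I(y\in T_k).$$
Write $p_{nk}=p_k(X_n)$ and $\hat F_{nj}=\sum_{k\le j}p_{nk}$. Their true values are $\pi_{nk}$ and $F_{nj}$.

### 2.1 Network Model

Fix $L\ge2$ and let $\sigma(t)=\max(t,0)$. The network is
$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1}+b^{(l)})\quad(1\le l<L),\qquad z=W_Lh_{L-1}+b^{(L)},$$
with $p_k=e^{z_k}/\sum_ie^{z_i}$. The hidden widths are any numbers that are at least $2N$. We denote all the parameters by $\theta$.

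### 2.2 Loss Functions

The normalized multinomial and JBCE losses are
$$M(\theta)=-\frac1N\sum_{n}\sum_{k}I(Y_n\in T_k)\log p_{nk},$$
$$J(\theta)=-\frac1{NK}\sum_{n}\sum_{j<K}\big\{I(Y_n\le c_j)\log\hat F_{nj}+I(Y_n>c_j)\log(1-\hat F_{nj})\big\}.$$
To either loss we add the penalty $\lambda\sum_{l=1}^L\|W_l\|_F^2$, leaving the biases unpenalized. A *fit* is any $\theta$ whose penalized loss is within $1/N$ of the infimum.

### 2.3 Measures of Accuracy

The density error and the distribution function error are
$$ISE=\frac1N\sum_n\int_0^1\{\hat f(y|X_n)-f(y|X_n)\}^2dy,\qquad D=\frac1{NK}\sum_n\sum_{j<K}(\hat F_{nj}-F_{nj})^2.$$
Thus $D$ is the excess CRPS evaluated at the cut-points. The effective number of bins used by a network is
$$S=\Big(\frac1N\sum_n\sum_kp_{nk}^2\Big)^{-1}\in[1,K].$$
The average of $\int\hat f^2$ equals $K/S$, so
$$D\le ISE,\qquad \sqrt{ISE}\ge\sqrt{K/S}-\sup f.\tag{1}$$

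## 3 Density Estimation Consistency and Its Limits

Throughout, $d$, $L$ and $f$ are fixed, and the following conditions hold.

(i) The pairs $(X_n,Y_n)$ are independent and identically distributed, and $X_n$ is uniform on $[0,1]^d$.

(ii) $f(y|x)\propto\exp\{\alpha(y)+\beta(y)^Tu(x)\}$. Here $\alpha$ and $\beta$ are twice continuously differentiable on $[0,1]$, and $u$ is the last hidden layer of a fixed ReLU network with $L-1$ hidden layers.

(iii) $Y_n$ is not independent of $X_n$.

The constants $c$, $C$ and $A$ depend only on $d$, $L$ and $f$. We write $a\lesssim b$ if $a\le Cb(\log N)^C$.

Our main result bounds the number of bins that an accurate JBCE fit can use.

**Theorem 1.** *Assume (i) to (iii), and let*
$$\gamma=\max\Big\{\frac{1+3/d}{2L+1},\ \frac3d\Big\}.$$
*There are $c_0,A>0$ such that, with probability tending to one, the following hold simultaneously for all $2\le K\le N$, all $\lambda\ge0$ and all JBCE fits.*

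*(a) If $D\le c_0$, then $S\le N^\gamma(\log N)^A$.*

*(b) If $K\ge N^\gamma(\log N)^{A+1}$, then $ISE\ge c_0$.*

*(c) In every case, $ISE\gtrsim N^{-2\gamma}$.*

Because the statement is simultaneous, it covers every data-driven choice of $K$ and $\lambda$. In the range (b), inequality (1) shows that the density error diverges whenever the distribution function is estimated consistently. We have $\gamma<1$ for $d\ge4$, $\gamma<1/2$ for $d\ge7$, and $\gamma\to1/(2L+1)$ as $d\to\infty$.

The next theorem shows that this limiting exponent is sharp. It also shows that the CRPS gives no warning of the failure.

**Theorem 2.** *Assume (i) to (iii), and let $\lambda_N=N^{-1/L}(\log N)^A$ with $A$ sufficiently large. With probability tending to one, every JBCE fit has the following properties.*

*(a) If $\lambda=\lambda_N$, then for all $2\le K\le N$,*
$$D\lesssim K^{-4}+N^{-2/(2L+1)},\qquad ISE\lesssim K^{-2}+K^2(K/N)^{1/L}.$$

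*(b) If $K/N^{1/(2L+1)}\to\infty$ and $\lambda\ge\lambda_N$, then $\iint|\hat f-f|\,dy\,dP(x)\ge c$. Here $P$ may be either the empirical or the population distribution of the covariates.*

For $\lambda=\lambda_N$, the threshold for density consistency is therefore $K=N^{1/(2L+1)}$ in every dimension, up to logarithms. The multinomial loss tolerates far more bins.

**Theorem 3.** *Assume (i) to (iii). Let $\tau=K^{-2}+(K/N)^{1/L}(\log N)^A$ with $A$ sufficiently large, suppose that $\tau\to0$, and take $\lambda=\tau K^{-1/L}/L$. With probability tending to one, every multinomial fit has $ISE\le C\tau$. If $u(x)=x_1$, it also has*
$$ISE\lesssim K^{-2}+(K/N)^{2/L}+(K/N)^{1/2}.$$

## 4 Application to a Logistic Model

Let $f(y|x)\propto e^{yx_1}$. Its bin probabilities follow a multinomial logistic regression exactly, for every $K$. Take three hidden layers, as in the experiments of Li et al. (2019), so that $L=4$.

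For $d=10$ we have $\gamma=0.3$. The choice $K=\lceil N^{0.4}\rceil$ satisfies their condition $K/N\to0$, and also the condition $K^2\log K/N\to0$ that they give for logistic regression. The multinomial fit of Theorem 3 is consistent, but the JBCE fit is inconsistent for every $\lambda$. Their bias and variance conditions therefore cannot hold for this JBCE estimator uniformly over the bins and the observed covariates.

For $d=24$ we have $\gamma=1/8$. Every JBCE fit has $ISE\gtrsim N^{-1/4}$, even if $K$ and $\lambda$ are chosen with knowledge of $f$. The multinomial fit with $K=\lceil N^{1/5}\rceil$ has $ISE\lesssim N^{-2/5}$. For general $L\ge4$, the multinomial fit attains the exponent $2/(L+1)$, while the bound $2\gamma$ on the JBCE exponent tends to $2/(2L+1)$ as $d$ grows.

## 5 Discussion

Under weight decay, the stability of JBCE in the number of bins holds for the distribution function and fails for the density. When the density matters, tuning by CRPS alone is unsafe. The quantity $S$ can be computed from the fitted network, and $S\ll K$ signals the problem.

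The results concern near-global minimizers, wide ReLU networks and one equal partition. Li et al. (2019) used dropout, ELU units and moderate widths, and also studied ensembles. We prove nothing about those choices, about early stopping, or about smoothing the output afterwards.

Two gaps remain for $\lambda<\lambda_N$. The lower bound there concerns the observed covariates only. Also, for fixed $d$, we locate the critical exponent only between $1/(2L+1)$ and $\gamma$, and the upper end is uninformative when $d\le3$.

## 6 Appendix

We condition on the covariates unless stated otherwise, and write $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for the empirical inner product and norm. By (ii), $c\le f\le C$, and the first two $y$-derivatives of $f$ are bounded.

Let $r=\prod_l\|W_l\|_F^2$ and $\mu=L\lambda$. The penalty is at least $\mu r^{1/L}$, and rescaling the layers gives equality without changing the output [Neyshabur et al. (2015)]. A fit therefore minimizes its loss plus $\mu r^{1/L}$ to within $1/N$. Rescaling the hidden weight matrices to unit Frobenius norm and centering at $x=0$ gives
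$$z_k(x)=b_k+w_k^Th(x),\qquad\sum_k|w_k|^2=r,$$
where $h$ is 1-Lipschitz and $h(0)=0$. Comparison networks may have $b_k=-\infty$, understood as a limit.

### 6.1 Complexity Bounds

Let $\mathcal G$ contain all functions $w^Th$ with $|w|\le1$ and $h$ as above. Let $\mathcal P(r)$ contain all functions $\sum_{k\in\mathcal A}p_k(x)$, for networks with any number of classes, any set $\mathcal A$ of classes, and $\sum|w_k|^2\le r$. Let $H(\cdot,\epsilon)$ be the log covering number in the maximum norm on any $N$ points of the cube.

**Lemma 1.** *Fix $B$, and let $N^{-B}\le\epsilon\le1$ and $r\le N^B$. The expected Rademacher supremum of $\mathcal G$ over any $m$ of the points is $\lesssim\sqrt m$, and $H(\mathcal P(r),\epsilon)\lesssim(1+r)/\epsilon^2$.*

*Proof.* We combine layer peeling [Golowich et al. (2018)] with a conversion to covering numbers used by Srebro et al. (2010). For a uniformly bounded class, Alon et al. (1997) bound $H(\cdot,\epsilon)$ by $C\log^2(eN/\epsilon)$ times one plus the fat-shattering dimension at scale $c\epsilon$. If $m$ points are shattered at that scale, the Rademacher supremum is at least $cm\epsilon$. A Rademacher bound $\lesssim\sqrt m$ thus gives $H\lesssim\epsilon^{-2}$.

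The Rademacher bound holds for linear functions. Suppose it holds for the class $\mathcal G_l$ with $l$ hidden layers. The functions $\sigma(g+b)-\sigma(b)$, $g\in\mathcal G_l$, are exhausted by $|b|\le\sqrt d$, so they too have $H\lesssim\epsilon^{-2}$. Dudley's integral gives them the Rademacher bound. By Cauchy–Schwarz and homogeneity, $\mathcal G_{l+1}$ lies in their absolute convex hull. Induction proves the first claim and gives $H(\mathcal G,\epsilon)\lesssim\epsilon^{-2}$.

Apart from the constants 0 and 1, a member of $\mathcal P(r)$ has a logit equal to a constant plus a difference of two functions of the form
$$\log\sum_ka_ke^{w_k^Th(x)},\qquad a_k\ge0,\quad\sum_ka_k=1.$$
Each is bounded by $\sqrt{dr}$. We approximate it in three steps, each with error at most $2\epsilon$.

1. Set $w_k=0$ whenever $\sqrt d|w_k|\le\epsilon$, and merge these terms. At most $m=1+dr/\epsilon^2$ terms remain.
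2. Round each nonzero $|w_k|$ up to a power of two, and take $w_k^Th$ from an $\epsilon$-cover of that multiple of $\mathcal G$. The log number of choices is $\lesssim m+r/\epsilon^2$.
3. Raise each $a_k$ to at least $\epsilon e^{-2\sqrt{dr}}/m$, and round $\log a_k$ to a multiple of $\epsilon$. Each term has polynomially many choices in $N$.

Finally, clip the additive constant at $\pm\{2\sqrt{dr}+\log(1/\epsilon)\}$ and round it. This changes the probability by $O(\epsilon)$. ∎

The next lemma replaces $r$ by $r/S$. It combines Maurey's sampling idea with the antithetic telescoping of multilevel Monte Carlo [Giles (2015)]. Let $J_0$ be the JBCE loss of the true probabilities, and define
$$\zeta_{nj}=\frac{I(Y_n\le c_j)-F_{nj}}{F_{nj}(1-F_{nj})},\qquad Z=\frac1{NK}\sum_n\sum_{j<K}\zeta_{nj}(\hat F_{nj}-F_{nj}).$$

**Lemma 2.** *Every network satisfies $J-J_0\ge D/4-Z$. With probability tending to one, for all $K\le N$ and all networks,*
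$$|Z|\le CD^{1/4}\qquad\text{and}\qquad|Z|\lesssim\Big(\frac{1+r/S}{N}\Big)^{1/L}.$$

*Proof.* Let $t$ be the ratio of the fitted to the true probability of the side of $c_j$ containing $Y_n$. Then $t-1=\zeta_{nj}(\hat F_{nj}-F_{nj})$ and $|\zeta_{nj}|\ge1$. The inequality $t-1-\log t\ge\min\{(t-1)^2,1\}/4$ gives the first claim.

Next, $K^{-1}\sum_j|\zeta_{nj}|^{4/3}\le C\min(Y_n,1-Y_n)^{-1/3}$, and the right side is integrable. The law of large numbers and Hölder's inequality give $|Z|\le CD^{1/4}$.

For the last bound, write $\zeta_{nj}=C\xi_{nj}/\{c_j(1-c_j)\}$ with $|\xi_{nj}|\le1$. The factors $1/\{c_j(1-c_j)\}$ average to $O(\log K)$, so $|Z|\lesssim1$. Since $\min(1,t^{1/2})\le t^{1/L}$, it suffices to prove, for each $j$,
$$|\langle\xi_{\cdot j},\hat F_{\cdot j}-F_{\cdot j}\rangle_N|\lesssim\sqrt{(1+r/S)/N}.\tag{2}$$
This is trivial for $r>N^2$, so assume $r\le N^2$.

*A bound for products.* Consider triples $V,G,G'\in\mathcal P(r')$ with $\|V-\frac12\|_N\le v$ and $\|G-G'\|_N\le v$, and put $\Delta=(V-\frac12)(G-G')$. Then $\|\Delta\|_N\le v$. Two such triples that are within $2\epsilon$ in maximum norm give products within $6\epsilon v$ in $\|\cdot\|_N$. By Lemma 1, the products have log covering number $\lesssim(1+r')v^2/t^2$ at radius $t\in[v/N,v]$.

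The $\xi_{nj}$ are bounded, centered and independent over $n$. The tail form of Dudley's inequality therefore bounds $|\langle\xi_{\cdot j},\Delta\rangle_N|$ by $\lesssim v\sqrt{(1+r')/N}$, except with probability $N^{-4}$. Take a union over $K$, $j$, and dyadic $r'\in[1,4N^4]$ and $v\in[1/N,2]$. This gives, simultaneously for all $r'\le2N^4$ and $v\le1$,
$$|\langle\xi_{\cdot j},\Delta\rangle_N|\lesssim(v+1/N)\sqrt{(1+r')/N}.\tag{3}$$

*Sampling the bins.* Fix data satisfying (3), and fix a network. Draw $k_1,k_2,\dots$ independently and uniformly from $\{1,\dots,K\}$, and let $E_*$ denote expectation over these draws. Define
$$U_s=\frac Ks\sum_{i\le s}p_{k_i},\qquad G_s=\frac{\sum_{i\le s}p_{k_i}I(k_i\le j)}{\sum_{i\le s}p_{k_i}}.$$
Define $U_s'$ and $G_s'$ in the same way from $k_{s+1},\dots,k_{2s}$, and put $V_s=U_s/(U_s+U_s')$. Then
$$G_{2s}-\tfrac12(G_s+G_s')=(V_s-\tfrac12)(G_s-G_s')=:\Delta_s.$$
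The functions $V_s,G_s,G_s'$ lie in $\mathcal P(r_s)$, where $r_s=\sum_{i\le2s}|w_{k_i}|^2$ and $E_*r_s=2sr/K$.

Let $Q_n=K\sum_kp_{nk}^2$, whose average is $K/S\in[1,N]$. At $X_n$, both $U_s-1$ and $U_s(G_s-\hat F_{nj})$ have mean zero and variance at most $Q_n/s$. Moreover,
$$|G_s-\hat F_{nj}|\le|U_s(G_s-\hat F_{nj})|+|U_s-1|,\qquad|V_s-\tfrac12|\le\tfrac12\max(|U_s-1|,|U_s'-1|).$$
Hence $E_*\|G_s-\hat F_{\cdot j}\|_N^2\le4K/(Ss)$. The quantity $v_s=\max(\|V_s-\frac12\|_N,\|G_s-G_s'\|_N)$ satisfies $v_s\le1$ and $E_*v_s^2\le CK/(Ss)$. For $s\le N^2$, (3) and Cauchy–Schwarz now give
$$E_*|\langle\xi_{\cdot j},\Delta_s\rangle_N|\lesssim N^{-1/2}\Big\{1+\Big(\frac K{Ss}\cdot\frac{sr}K\Big)^{1/2}\Big\}=\frac{1+\sqrt{r/S}}{\sqrt N}.$$

Let $s^*$ be the first power of two that is at least $N^2$. Telescoping gives
$$E_*G_{s^*}=j/K+\sum_{s=1,2,4,\dots,s^*/2}E_*\Delta_s,$$
with $O(\log N)$ terms, and $\|E_*G_{s^*}-\hat F_{\cdot j}\|_N\le2N^{-1/2}$. Hoeffding's inequality handles the fixed vectors $j/K-F_{\cdot j}$. This proves (2). ∎

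### 6.2 Two Comparison Networks

Put $\eta_s=s^{-2}\log(2s)$ for $s<K$, and $\eta_K=K^{-4}$.

**Lemma 3.** *For $2\le s\le K\le N$ there are nonrandom networks $\theta_s$ with $r\le Cs$ such that, with probability tending to one, all of them satisfy $J(\theta_s)-J_0\le C\eta_s+N^{-1/2}\log^2N$.*

*Proof.* Group the bins into $s$ consecutive blocks whose sizes differ by at most one. Keep the first bin of each block, except that in the last block we keep the last bin. For a block of length $\ell$ and midpoint $y$, give the kept bin the logit $\log\ell+\alpha(y)+\beta(y)^Tu(x)$. Give every other bin zero weights and bias $-\infty$. Then $r\le Cs$.

By the midpoint rule, each block probability has relative error $O(s^{-2})$. A cut-point splits at most one block, and both end bins are kept. Therefore
$$|\hat F_{nj}-F_{nj}|\le C/s,\qquad\hat F_{nj}(1-\hat F_{nj})\ge c\max\{c_j(1-c_j),1/s\}.$$
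The expected excess loss at a cut-point is at most $(\hat F_{nj}-F_{nj})^2/\{\hat F_{nj}(1-\hat F_{nj})\}$. Averaging over $j$ gives $Cs^{-2}\log(2s)$. When $s=K$, both sides of each cut-point have relative error $O(K^{-2})$, which gives $CK^{-4}$.

The excess loss of each observation is $O(\log N)$ in absolute value. Hoeffding's inequality and a union over $(s,K)$ finish the proof. ∎

**Lemma 4.** *There are $K_0,c_1>0$ such that, with probability tending to one, for each $K_0\le K\le N$ some network has $r\le CN^{1+3/d}$ and $J\le J_0-c_1$.*

*Proof.* Start from $\theta_s$, where $s$ is an even constant to be chosen. Let $\mathcal B$ be the set of the first $s/2$ kept bins. Its fitted probability lies in $[c,1-c]$, with $c$ independent of $s$. Let $\ell_n(t)$ be the loss of observation $n$ after $t$ is added to the logits in $\mathcal B$. Then $\ell_n''\le1/4$, and
$$g_n:=\ell_n'(0)=\frac1K\sum_{j<K}\{p_n(\mathcal B)-p_n(\mathcal B\mid\text{side of }c_j\text{ containing }Y_n)\}\in[-1,1].$$
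At every cut-point,
$$p_n(\mathcal B\mid\text{left})-p_n(\mathcal B\mid\text{right})\ge\min\{p_n(\mathcal B),1-p_n(\mathcal B)\}.$$
Thus $g_n$ increases by at least $c/K$ when $Y_n$ moves one bin to the right. It follows that $Eg_n^2\ge c$, again independently of $s$.

Call $X_n$ isolated if no other covariate lies within distance $N^{-1/d}$. Each point is isolated with probability at least $c$, and moving one point changes the number of isolated points by at most $C$. By bounded differences, at least $cN$ points are isolated with probability tending to one. Let $\chi$ be smooth and supported in the ball of radius $1/2$, with $\chi(0)=1$, and put
$$\phi(x)=-\sum_{n\text{ isolated}}g_n\,\chi\{N^{1/d}(x-X_n)\}.$$
Adding $\phi$ to the logits in $\mathcal B$ lowers $J$ by at least $\frac7{8N}\sum_{n\text{ isolated}}g_n^2$. By Hoeffding's inequality, this exceeds a constant $2c_1$ for all $K$, with probability tending to one. Choose $s=K_0$ so large that the excess loss in Lemma 3 is eventually below $c_1$.

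It remains to represent $\phi$. We use the Sobolev embedding for shallow networks [Mao et al. (2024); see also Bach (2017)] and recall its proof. Fourier inversion in polar coordinates gives
$$\phi(x)=C\int_{|e|=1}\phi_e(e^Tx)\,de,\qquad\phi_e(t)=\int_{\mathbb R}|\omega|^{d-1}\hat\phi(\omega e)\exp(i\omega t)\,d\omega.$$
On $|t|\le\sqrt d$, Taylor's formula writes $\phi_e$ as a constant plus a mixture of the functions $\sigma(t-b)$. The total absolute weight is at most $C(\|\phi_e'\|_2+\|\phi_e''\|_2)$. By Plancherel and Cauchy–Schwarz, the total weight $\Gamma$ for $\phi$ satisfies
$$\Gamma^2\le C\int_{\mathbb R^d}(|\omega|^{d+1}+|\omega|^{d+3})|\hat\phi(\omega)|^2d\omega\le CN^{1+3/d}.$$
For the last step, the bumps are disjoint, so derivatives of integer order $m$ have squared $L^2$ norm $O(N^{2m/d})$. Interpolation covers half-integer orders.

By Carathéodory's theorem, $N+1$ units reproduce $\phi$ at the covariates with total weight at most $\Gamma$. Balancing the inner and outer weight of each unit makes the product of the two Frobenius norms at most $\Gamma$. Passing $\sigma(\phi)$ and $\sigma(-\phi)$ through any remaining layers, and sending the result to $\mathcal B$, costs a constant factor. Place this network in parallel with $\theta_s$. Their balanced penalties add, so the combined network has $r\le C(1+\Gamma^2)$. ∎

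### 6.3 Proof of Theorem 1

Compare a fit with $\theta_s$. By Lemmas 2 and 3, there are a constant $C_1$ and a power $\Lambda$ of $\log N$ such that, for all $2\le s\le K$,
$$\frac D4+\mu r^{1/L}\le\Lambda\Big(\frac{1+r/S}N\Big)^{1/L}+C\eta_s+C_1\mu s^{1/L}.\tag{4}$$
Suppose $D\le c_0$, with $c_0$ sufficiently small. Since $S\le K$, we may assume that $K$ exceeds any fixed constant.

*The penalty cannot be too small.* Lemma 2 gives $J\ge J_0-Cc_0^{1/4}\ge J_0-c_1/2$. Comparison with the network of Lemma 4 therefore forces
$$\mu\ge cN^{-(1+3/d)/L}.\tag{5}$$

*Diffuse fits need large weights.* Let $p_n$ and $z_n$ be the probability and logit vectors at $X_n$. Pinsker's inequality, applied in both directions, gives
$$\max_j(\hat F_{nj}-\hat F_{n'j})^2\le(p_n-p_{n'})^T(z_n-z_{n'})\le(|p_n|+|p_{n'}|)\sqrt{dr}.$$
The average of the right side over $(n,n')$ is at most $2\sqrt{dr/S}$. By (iii) and the law of large numbers, the average of $\int\{F(y|X_n)-F(y|X_{n'})\}^2dy$ has a positive limit. Its Riemann sum at the cut-points differs from it by $O(1/K)$. Since $D\le c_0$, the average of the left side is bounded below. Hence
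$$r\ge cS.\tag{6}$$

*Combining the bounds.* Take $s=\min\{K,\lfloor r/(2C_1)^L\rfloor\}$. If $s<2$, then (6) gives $S\le C$. Otherwise $s\ge cS$, and the last term of (4) is at most $\mu r^{1/L}/2$. Absorb this term, divide by $r^{1/L}$, and use (6):
$$\mu\lesssim(SN)^{-1/L}+S^{-2-1/L}.$$
Together with (5), this gives $S\lesssim N^{3/d}$ or $S^{2L+1}\lesssim N^{1+3/d}$, which proves (a). Part (b) follows from (a) and (1).

For (c), condition (iii) implies that $|\partial_yf|\ge c$ on some open box in $(x,y)$. A positive fraction of the covariates falls in its projection. Every estimator that is constant on the bins therefore has $ISE\ge cK^{-2}$. Combining this with (b) proves (c). ∎

### 6.4 Proof of Theorem 2

Choose $A$ so that $\lambda\ge\lambda_N$ implies $\mu\ge2\Lambda N^{-1/L}$ and $\mu\ge N^{-1/L}\log N$. Since $S\ge1$, inequality (4) becomes
$$D+\mu r^{1/L}\le C(\eta_s+\mu s^{1/L}).\tag{7}$$
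Let $s_N=\lceil N^{1/(2L+1)}\rceil$. Taking $s=\min(K,s_N)$ gives the bound on $D$ in (a). Taking $s=K$, and using $ISE\le4K^2D+CK^{-2}$, gives the bound on $ISE$.

For (b), take $s=s_N$. Then $\eta_s\le C\mu s^{1/L}$, so (7) gives $r\le Cs_N=o(K)$. Draw $x,x'$ from $P$ and $y,y'$ uniformly, all independently. For a positive conditional density $g$, let
$$\kappa(g)=\log\frac{g(y|x)\,g(y'|x')}{g(y'|x)\,g(y|x')}.$$
By (iii), the continuous function $\kappa(f)$ is not identically zero. Thus $|\kappa(f)|\ge c$ with probability at least $c$, for either choice of $P$.

If $y\in T_k$ and $y'\in T_{k'}$, then $\kappa(\hat f)=(w_k-w_{k'})^T\{h(x)-h(x')\}$. Its mean square is at most $4dr/K$, which tends to zero. So, with probability bounded below, one of the four values of $|\log(\hat f/f)|$ exceeds a positive constant. The four values have the same distribution, and $f\ge c$. This proves (b). ∎

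### 6.5 Proof of Theorem 3

Write $I_{nk}=I(Y_n\in T_k)$. Symmetrization and Lemma 1 give
$$E\sup_{g\in\mathcal G\cup\{1\}}\Big|\sum_n(I_{nk}-\pi_{nk})g(X_n)\Big|\lesssim\sqrt{N/K}.$$
We use Talagrand's inequality in the form of Klein and Rio (2005). A supremum of sums of independent, centered, uniformly bounded terms with total variance at most $v$ exceeds twice its mean by more than $C(\sqrt{vt}+t)$ with probability at most $e^{-t}$. Take $v=CN/K$ and $t=2\log N$. With probability tending to one, for all $k$, $b$, $w$ and $h$,
$$|\langle I_{\cdot k}-\pi_{\cdot k},\,b+w^Th\rangle_N|\le\frac\delta K(|b|+|w|),\qquad\delta=\sqrt{K/N}\,(\log N)^C.\tag{8}$$
Choose $A$ so that $\delta(2\log N/\tau)^{L/2-1}=o(\tau)$. In particular, $\delta=o(\tau)$.

*Kullback–Leibler error.* For a fit, put $R^2=r/K$, $e_{nk}=\log(p_{nk}/\pi_{nk})$ and $\psi(t)=e^t-1-t$. Define
$$\mathcal K_k=\frac1N\sum_n\pi_{nk}\psi(e_{nk}),\qquad\mathcal K=\sum_k\mathcal K_k.$$
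Then $\mathcal K$ is the average Kullback–Leibler divergence. Up to a term that does not depend on the network,
$$M=\mathcal K-\sum_k\langle I_{\cdot k}-\pi_{\cdot k},z_k\rangle_N.$$
Shift all the output biases so that $\Omega_n=K^{-1}\sum_ke^{z_k(X_n)}$ satisfies $\sum_n\log\Omega_n=0$. Average the identity $z_k(X_n)=e_{nk}+\log(K\pi_{nk})+\log\Omega_n$ over $n$, and use $|t|\le1+\psi(t)$. This gives
$$|b_k|\le C(1+K\mathcal K_k+|w_k|).\tag{9}$$

The network $\theta_K$ of Lemma 3 has divergence $O(K^{-4})$. After a common shift of its biases, all its output coefficients are bounded. Let $R_*\le C$ be its value of $R$. Comparing the fit with $\theta_K$, and using (8) and (9), we obtain
$$\mathcal K+\tau R^{2/L}\le CK^{-4}+\tau R_*^{2/L}+C\delta(1+\mathcal K+R).\tag{10}$$
Comparison with the zero network gives $\tau R^{2/L}\le2\log N$. By the choice of $A$, it follows that $\delta R\le o(\tau)R^{2/L}$. Hence (10) yields $\mathcal K\le C\tau$ and $R\le C$.

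*Replacing one logit.* To pass to squared error, we show that all the logits are bounded. Replace one $z_k$ by $z'=b'+w'^Th$ with $|b'|+|w'|\le C$. Put $e_n'=z'(X_n)-\log(K\Omega_n\pi_{nk})$ and $\mathcal K'=N^{-1}\sum_n\pi_{nk}\psi(e_n')$. The loss changes by
$$\Delta M=\frac1N\sum_n\big[\log\{1+\pi_{nk}\exp(e_n')-p_{nk}\}-I_{nk}(z'-z_k)(X_n)\big].$$
Using $\log(1+t)\le t$, (8) and (9),
$$K\Delta M\le K\mathcal K'-K\mathcal K_k+C\delta(1+K\mathcal K_k+|w_k|).\tag{11}$$

*Bounded weights.* Call bin $k$ good if $|w_k|\le C_2$ and $K\mathcal K_k\le C_2\tau$. At most a fraction $C/C_2$ of the bins are not good. Good bins have bounded logits by (9), so $\Omega_n\ge c$ for all $n$ when $C_2$ is large.

Let $y_k$ be the midpoint of $T_k$. Choose finitely many points whose images under $\beta$ form an affine basis for the affine hull of $\beta([0,1])$. For large $C_2$, a fixed small neighborhood of each point contains the midpoint of a good bin $k_i$. By continuity, for every $k$ there are uniformly bounded coefficients $a_i$ with $\sum a_i=1$ and $\sum a_i\beta(y_{k_i})=\beta(y_k)$. Take
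$$z'=\alpha(y_k)+\sum_ia_i\{z_{k_i}-\alpha(y_{k_i})\}.$$
By the midpoint rule, $e_n'=\sum_ia_ie_{nk_i}+O(K^{-2})$. Both $e_n'$ and $e_{nk_i}$ are bounded above, because $\Omega_n\ge c$. On a half-line $(-\infty,C]$, the function $\psi(t)$ is comparable to $\min(t^2,|t|)$. Therefore $K\mathcal K'\le C\tau$.

Suppose $|w_k|>|w'|$. By concavity and $R\le C$, the replacement lowers the penalty by at least $c\tau(|w_k|^2-|w'|^2)/K$. Near-optimality and (11) then give
$$c\tau|w_k|^2\le C\tau+C\delta(1+|w_k|)+K/N.$$
Thus $|w_k|\le C$ for every $k$.

*Bounded biases.* Now $\log\Omega_n$ has bounded oscillation and mean zero, so it is bounded. Apply (11) with $z'=w_k^Th$, which leaves the penalty unchanged and has $K\mathcal K'\le C$. We get $K\mathcal K_k\le C$, and hence $|b_k|\le C$ by (9). All the $e_{nk}$ are therefore bounded, and
$$ISE\le C(\mathcal K+K^{-2})\le C\tau.\tag{12}$$

*The case $u(x)=x_1$.* In $\theta_K$, use one active unit of weight one in each hidden layer, and output weights $w_k^*=\beta(y_k)-K^{-1}\sum_i\beta(y_i)$. Then $R_*^2=K^{-1}\sum_k(w_k^*)^2\ge c$. For the fit, put $g=K^{-1}\sum_kw_k^*z_k$. Up to an additive constant, $g$ belongs to $RR_*\mathcal G$, so it is $RR_*$-Lipschitz.

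The covariate has independent uniform coordinates, so the population covariance of $g$ with $x_1$ is at most $RR_*/12$. By Lemma 1, symmetrization and contraction, the empirical covariance differs from it by $O(\delta)$, uniformly over fits, with probability tending to one. On the other hand,
$$g(X_n)=\text{constant}+R_*^2X_{n1}+\frac1K\sum_kw_k^*e_{nk}+O(K^{-2}).$$
The empirical covariance is thus at least $R_*^2/12-C(\sqrt{\mathcal K}+\delta+K^{-2})$. Consequently,
$$R_*^{2/L}-R^{2/L}\le C(R_*-R)_+\le C(\sqrt{\mathcal K}+\delta+K^{-2}).$$
Substitution in (10) gives $\mathcal K\le C(\tau^2+\delta)$. The first inequality in (12) completes the proof. ∎
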